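\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Oin}{\Omega_{\mathrm{in}}}
\newcommand{\Oout}{\Omega_{\mathrm{out}}}

\title{A Short Convergence Proof for a 2D Mean--CVaR Integration Scheme\\
via Backward Induction in $L_1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the convergence theorem of Dang and Zhou for their
two-dimensional (2D) integration scheme, which solves multi-period mean--conditional
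value-at-risk (mean--CVaR) problems with a Fourier-trained transition kernel. The proof is one
backward induction. Convolution turns $L_1$ convergence into uniform convergence, and
intervention turns uniform convergence into bounded convergence almost everywhere. No
half-relaxed limits, test functions, quadrature error bounds or positivity of the kernel are
needed. The original statement requires two qualifications. The training frequencies must cover
the truncated Fourier domain, as the original proof presumes, and a null set of initial states
on which the value function can jump must be set aside. Counterexamples show that the statement
is false without either one.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Many sequential allocation problems weigh an expected outcome against the risk of a poor one.
When risk is measured by conditional value-at-risk (CVaR), the threshold formula of Rockafellar
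and Uryasev \cite{RU} splits the problem into a Bellman recursion for each threshold and an outer
search over thresholds \cite{MY}. Each step of the recursion integrates against a transition
density, which is often known only through its characteristic function (CF).

Dang and Zhou \cite{DZ} treat such problems in two dimensions. Following \cite{DD}, they fit a
Gaussian mixture to the CF, and they discretize the recursion by trapezoidal quadrature and
bilinear interpolation. Their main result \cite[Thm.~6.6]{DZ} is the convergence of the computed
optimal values and thresholds. Its proof passes through a discrete kernel-mass bound,
$\ell_\infty$-stability, consistency on smooth test functions, monotonicity, the
Barles--Souganidis argument \cite{BS}, and a Lipschitz estimate in the threshold.

The closest related proofs are those of Zhang and Dang \cite{ZD} and Dang and Chen \cite{DC},
for models with one risky asset. They use backward induction, but still rest on separate
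stability and consistency results. Smooth interpolation estimates do not suffice in the present
setting, because the boundary conditions make the interpolated function jump across the edges of
the interior domain.

Our main contribution is a short, self-contained proof which measures the error in $L_1$, where
a null set of jumps does no harm. The trapezoidal sum is exactly the integral of a step function,
so the convolution step is a triangle inequality. The intervention step is an elementary lemma
about a curve crossing four lines, and bounded convergence closes the induction. The general
devices are classical: step-function approximation in dynamic programming \cite{Be,CT}, the
smoothing effect of integral operators in quadrature methods \cite{An}, and convergence along
converging arguments as a way to pass to the limit in Bellman recursions \cite{La} and in
maximizers \cite[Ch.~7]{RW}.

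A second contribution is a correction of the statement. The theorem in \cite{DZ} is asserted for
every initial state and every sequence of nodes tending to it. In that form it is false: it can
fail on the interfaces between sub-domains and on at most five explicit interior curves. We prove
it at all other states, and also on the interfaces for nodes in the same sub-domain as their
limit. In addition, the sampling condition of \cite{DZ} has to be understood in the covering
sense in which it is used there. Proposition~\ref{prop:sharp} shows that these qualifications
are necessary.

\section{Modelling}
There are $M$ periods of fixed length $\Delta t$, with dates $t_m=m\Delta t$. The state
$x=(s,b)\in\Rbb^2$ records the logarithms of two holdings, whose total is $W(x)=e^s+e^b$. Over
one period the state receives an increment with density $g$ and CF
$G(\eta)=\int_{\Rbb^2}e^{i\eta\cdot y}g(y)\,dy$. We use the following part of
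\cite[Assumption~2.1]{DZ}.

\begin{assumption}[Increment law]
\label{ass:model}
For some $c_0,\nu>0$, we have $|G(\eta)|\le\exp(-c_0\Delta t\,|\eta|^\nu)$ whenever $|\eta|$ is
large. The moments $G(-ia)=\int_{\Rbb^2}e^{a\cdot y}g(y)\,dy$, $a\in\{0,1\}^2$, are finite.
\end{assumption}

In particular $G\in L_1(\Rbb^2)$, so the density
\begin{equation}
\label{eq:inversion}
g(y)=(2\pi)^{-2}\int_{\Rbb^2}e^{-i\eta\cdot y}G(\eta)\,d\eta
\end{equation}
is bounded and uniformly continuous.

\section{Mean--CVaR optimization}
\subsection{Domain and intervention map}
The problem is posed on $\Omega=[s^\dagger_{\min},s^\dagger_{\max}]\times
[b^\dagger_{\min},b^\dagger_{\max}]$. For $z\in\{s,b\}$, the range of $z$ is cut into three
\emph{bands} of positive length,
\[
[z^\dagger_{\min},z_{\min}],\qquad (z_{\min},z_{\max}),\qquad [z_{\max},z^\dagger_{\max}].
\]
Their products form nine \emph{blocks}. The central block is $\Oin$, and
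$\Oout=\Omega\setminus\Oin$. The selector
$a(x)=(\mathbf 1_{\{s\ge s_{\max}\}},\mathbf 1_{\{b\ge b_{\max}\}})$ is constant on each block.
Its four level sets in $\Oout$ are the \emph{boundary sub-domains} of \cite{DZ}.

At $t_m$, an input $q_m\ge0$ raises the total to $r=W(x)+q_m$. A control $u\in[0,1]$ then moves
the state to
\[
\xi(r,u)=\big(\psi_s(ur),\ \psi_b((1-u)r)\big).
\]
Here $\psi_z(A)$ is the projection of $\ln\max\{A,e^{w_{-\infty}}\}$ onto
$[z^\dagger_{\min},z^\dagger_{\max}]$, and $w_{-\infty}$ is a fixed floor. The recursion in
\cite{DZ} has no projection and is defined only if the new state lies in $\Omega$; in that case
the projection changes nothing. The map $\psi_z$ is continuous and nondecreasing on $[0,\infty)$,
and it is constant near any $A$ with $\psi_z(A)\ne\ln A$ (where $\ln0=-\infty$).

\subsection{Problem statement}
Fix $\alpha\in(0,1)$ and $\gamma>0$. For a threshold $w\in\Gamma=[0,w_{\max}]$, the terminal
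reward is
\[
\Phi(x,w)=W(x)+\gamma\big(w+\alpha^{-1}\min\{W(x)-w,0\}\big).
\]
We write $V^{m,-}$ and $V^{m,+}$ for the values before and after the intervention at $t_m$.

\begin{definition}[Localized problem; {\cite[Def.~3.1]{DZ}}]
\label{def:problem}
Set $V^{M,-}=\Phi$ and, for $m=M-1,\ldots,0$,
\begin{align}
V^{m,\pm}(x,w)&=G(-ia(x))\,V^{m+1,-}(x,w), &&x\in\Oout,\label{eq:out}\\
V^{m,+}(x,w)&=\int_\Omega V^{m+1,-}(y,w)\,g(y-x)\,dy, &&x\in\Oin,\label{eq:conv}\\
V^{m,-}(x,w)&=\sup_{u\in[0,1]}V^{m,+}\big(\xi(W(x)+q_m,u),w\big), &&x\in\Oin.\label{eq:int}
\end{align}
The optimal value at $x_0\in\Omega$ is $V(x_0)=\sup_{w\in\Gamma}V^{0,-}(x_0,w)$.
\end{definition}

If an intervention lands in $\Oout$, then \eqref{eq:int} uses the boundary value
\eqref{eq:out}.\footnote{The display defining the operator $\mathcal D$ in
\cite[Section~6.2]{DZ} omits this case. Definition~3.1, the scheme and Appendix~F of that paper
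all include it.} The existence of the integrals \eqref{eq:conv} and of an optimal threshold will
come out of the convergence proof.

\section{Fourier-trained kernel approximation}
For each refinement parameter $h\in(0,1)$, the trained kernel $\widehat g$ is a finite mixture
of nondegenerate Gaussian densities. Its CF $\widehat G$ is fitted to $G$ at nodes
$\eta_1,\ldots,\eta_P$ in $D_\eta=[-\eta',\eta']^2$. All these objects depend on $h$. Put
$E=G-\widehat G$.

\begin{assumption}[Sampling and training]
\label{ass:train}
There are positive constants $\kappa,c_1,c_2,c_P,C',K$, independent of $h$, such that:
\begin{enumerate}[label=\textup{(T\arabic*)},noitemsep,topsep=2pt]
\item the integrals of $|G|$ and $|\widehat G|$ over $\Rbb^2\setminus D_\eta$ are at most
$c_1h^{1+\kappa}$;
\item $P^{-1}\sum_p|E(\eta_p)|^2\le c_2h^{1+\kappa}$ and $P\ge c_Ph^{-2(1+\kappa)}$;
\item the gradient of $|E|^2$ has norm at most $C'$ on $D_\eta$;
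\item each point of $D_\eta$ is within $\ell_hP^{-1/2}$ of a node, where
$\ell_h=O(|\ln h|^K)$ as $h\to0$.
\end{enumerate}
\end{assumption}

\begin{remark}[Relation to the original hypotheses]
Conditions (T1)--(T3) are contained in \cite[Assumption~4.1]{DZ}. That assumption also asks for
a quasi-uniform discretization of $D_\eta$ with spacing $O(P^{-1/2})$. The spacing is written in
\cite[Eq.~(4.8)]{DZ} as a distance between neighbouring nodes, but \cite[Appendix~B]{DZ} uses it
as the size of quadrature cells filling $D_\eta$. This is (T4) with $\ell_h$ constant. We weaken
it by a logarithmic factor, which admits uniform grids when $\eta'$ grows like a power of
$|\ln h|$, as it does in \cite{DZ}.
\end{remark}

\begin{lemma}[Kernel convergence]
\label{lem:kernel}
Under Assumptions~\ref{ass:model} and~\ref{ass:train}, $\|\widehat g-g\|_\infty\to0$ as $h\to0$.
\end{lemma}

\begin{proof}
The discs of radius $\rho=\ell_hP^{-1/2}$ about the nodes cover $D_\eta$. On the part of the
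$p$th disc inside $D_\eta$, (T3) gives $|E|^2\le|E(\eta_p)|^2+C'\rho$. By concavity of the square
root and (T2),
\[
\int_{D_\eta}|E|\le\pi\rho^2\sum_{p=1}^P\big(|E(\eta_p)|^2+C'\rho\big)^{1/2}
\le\pi\ell_h^2\big(c_2+C'c_P^{-1/2}\ell_h\big)^{1/2}h^{(1+\kappa)/2}\longrightarrow0 .
\]
Fourier inversion and (T1) now give
$(2\pi)^2\|\widehat g-g\|_\infty\le\int_{D_\eta}|E|+2c_1h^{1+\kappa}\to0$.
\end{proof}

\section{Numerical methods}
\subsection{Discretization}
Let $\Omega^h$, $\mathcal Z_h$ and $\Gamma_h$ be uniform grids on $\Omega$, $[0,1]$ and
$\Gamma$, endpoints included, with spacings $\Delta s,\Delta b,\Delta u,\Delta w$ proportional to
$h$. As in \cite[Section~5.1]{DZ}, $z_{\min}$ and $z_{\max}$ are nodes for $z\in\{s,b\}$. Limits
as $h\to0$ are taken along an arbitrary sequence of such grids.

The \emph{stencil} of a coordinate is the coordinate itself if it is a node, and the two
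adjacent nodes otherwise. The stencil of $x\in\Omega$ is the product of the stencils of its
coordinates. The bilinear interpolant $\mathcal I[f](x)$ is a convex combination of the values
of $f$ on the stencil of $x$.

\subsection{Numerical scheme}
For $w\in\Gamma_h$, the scheme of \cite[Section~5.2]{DZ} starts from $V_h^{M,-}=\Phi$ on
$\Omega^h$ and applies the rule \eqref{eq:out} at the nodes in $\Oout$. At the nodes
$x\in\Oin$ it sets
\begin{align}
V_h^{m,+}(x,w)&=\Delta s\,\Delta b\sum_{y\in\Omega^h}\varphi_y\,V_h^{m+1,-}(y,w)\,
\widehat g(y-x),\label{eq:convh}\\
V_h^{m,-}(x,w)&=\max_{u\in\mathcal Z_h}\mathcal I\big[V_h^{m,+}(\cdot,w)\big]
\big(\xi(W(x)+q_m,u)\big).\label{eq:inth}
\end{align}
The trapezoidal weight $\varphi_y$ is $1$ inside $\Omega$, $\frac12$ on its edges and $\frac14$
at its corners.

Let $\pi_h:\Omega\to\Omega^h$ round each coordinate to the nearest node, with ties rounded down.
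The cell $\pi_h^{-1}(y)$ has area $\Delta s\,\Delta b\,\varphi_y$, so \eqref{eq:convh} is the
same as
\begin{equation}
\label{eq:step}
V_h^{m,+}(x,w)=\int_\Omega V_h^{m+1,-}(\pi_hy,w)\,\widehat g(\pi_hy-x)\,dy .
\end{equation}

\section{Convergence analysis}
\label{sec:conv}
Assumptions~\ref{ass:model} and~\ref{ass:train} are in force throughout this section.

\subsection{The intervention step}
Call $f:\Omega\to\Rbb$ \emph{blockwise continuous} if on each block it agrees with a function
continuous on $\Omega$. Such an $f$ is bounded. Define the finite set of \emph{critical levels}
\[
\mathcal C=\big\{A+B:\ A\in\{0,e^{s_{\min}},e^{s_{\max}}\},\
B\in\{0,e^{b_{\min}},e^{b_{\max}}\}\big\}.
\]
For $r\notin\mathcal C$, the curve $u\mapsto\xi(r,u)$ changes band in only one coordinate at a
time, and never at an endpoint. Nearby stencils therefore meet only blocks that the curve itself
visits, which is the reason for the next lemma.

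\begin{lemma}[Maximization across jumps]
\label{lem:max}
Let $f$ be blockwise continuous, let $f_h:\Omega^h\to\Rbb$ satisfy
$\max_{\Omega^h}|f_h-f|\to0$, and let $0<r_h\to r\notin\mathcal C$. Then
\[
\max_{u\in\mathcal Z_h}\mathcal I[f_h]\big(\xi(r_h,u)\big)\longrightarrow
\sup_{u\in[0,1]}f\big(\xi(r,u)\big).
\]
\end{lemma}

\begin{proof}
Since $\mathcal I$ forms convex combinations, we may take $f_h=f$. We use a one-dimensional
fact.
\begin{itemize}[topsep=3pt]
\item[$(*)$] If $A_h\to A\notin\{e^{z_{\min}},e^{z_{\max}}\}$, then for small $h$ the point
$\psi_z(A_h)$ and its stencil lie in the band of $\psi_z(A)$.
\end{itemize}
This follows from continuity if $\psi_z(A)\notin\{z_{\min},z_{\max}\}$. Otherwise
$\psi_z(A)\ne\ln A$, so for small $h$ the point $\psi_z(A_h)$ equals the node $\psi_z(A)$ and is
its own stencil.

Put $F(u)=f(\xi(r,u))$. Call $u$ a \emph{crossing} if $ur\in\{e^{s_{\min}},e^{s_{\max}}\}$ or
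$(1-u)r\in\{e^{b_{\min}},e^{b_{\max}}\}$; there are at most four. Let $u_h\to u$ in $[0,1]$, and
let $y_h$ be any node in the stencil of $\xi(r_h,u_h)$, so that $y_h\to\xi(r,u)$.

\smallskip
\emph{(a) If $u$ is not a crossing, then $f(y_h)\to F(u)$.} Indeed, by $(*)$, $y_h$ is
eventually in the block of $\xi(r,u)$.

\smallskip
\emph{(b) If $u$ is a crossing, then $F(u)$ and all limit points of $f(y_h)$ are among the
one-sided limits $F(u\pm)$.} By symmetry, suppose $ur\in\{e^{s_{\min}},e^{s_{\max}}\}$. As
$r\notin\mathcal C$, we have $(1-u)r\notin\{0,e^{b_{\min}},e^{b_{\max}}\}$. Thus $0<u<1$ and, by
$(*)$, a single band $J$ contains the $b$-coordinates of $y_h$ for small $h$ and of $\xi(r,u')$
for $u'$ near $u$. Since $\psi_s$ is monotone and continuous, the bands $I_\pm$ of
$\psi_s((u\pm\delta)r)$ are independent of $\delta$ for small $\delta>0$, and are equal or
adjacent. Fix such a $\delta$, with $u\pm\delta$ not crossings. For small $h$, the stencils of
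$\psi_s((u\pm\delta)r)$ lie in $I_\pm$ by $(*)$, and $(u-\delta)r\le u_hr_h\le(u+\delta)r$. The
stencil of $\psi_s(u_hr_h)$ then lies in the interval $I_-\cup I_+$. So $y_h$, like $\xi(r,u)$,
lies in one of the blocks $I_\pm\times J$. The continuous functions representing $f$ on these
blocks take the values $F(u\pm)$ at $\xi(r,u)$, which proves (b).

\smallskip
For the upper bound, let $u_h$ attain the discrete maximum and let $y_h$ maximize $f$ on the
stencil. Along any subsequence on which $u_h$ converges, (a) and (b) give
$\limsup f(y_h)\le\sup F$. Hence the upper limit of the discrete maxima is at most $\sup F$.
For the lower bound, take a non-crossing $u$, choose $u_h\in\mathcal Z_h$ tending to $u$, and
let $y_h$ minimize $f$ on the stencil. By (a), the lower limit of the discrete maxima is at
least $F(u)$. By (b), omitting the crossings does not change $\sup F$.
\end{proof}

\subsection{The inner problem}
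\begin{definition}[Regular sequences]
\label{def:regular}
A sequence of nodes $x_h\to x\in\Omega$ is \emph{regular at $t_m$} if either
\begin{enumerate}[label=\textup{(\roman*)},noitemsep,topsep=2pt]
\item $x\in\Oin$ and $W(x)+q_m\notin\mathcal C$, or
\item $x\in\Oout$ and $x_h$ lies in the same boundary sub-domain as $x$ for small $h$.
\end{enumerate}
\end{definition}

Every sequence of nodes tending to $x$ is regular at $t_m$, unless $x$ lies on an interface
between sub-domains or on one of the curves $W(x)+q_m\in\mathcal C$ in $\Oin$. These points form
a null set.

\begin{lemma}[Convergence of the inner problem]
\label{lem:inner}
Let $w_h\in\Gamma_h$ tend to $w$, let $0\le m<M$, and let $x_h\to x$ be regular at $t_m$. Then
$V_h^{m,-}(x_h,w_h)\to V^{m,-}(x,w)$.
\end{lemma}

\begin{proof}
We suppress the argument $w_h$ of $V_h^{m,\pm}$ and the argument $w$ of $V^{m,\pm}$. Along with
the lemma, we prove by backward induction that $V^{m,-}\in L_1(\Omega)$ and
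\[
\varepsilon_h^m:=\big\|V_h^{m,-}\circ\pi_h-V^{m,-}\big\|_{L_1(\Omega)}\longrightarrow0 .
\]
For $m=M$ this follows from the uniform continuity of $\Phi$ on $\Omega\times\Gamma$. Assume it
for $m+1$.

\smallskip
\emph{From $L_1$ to uniform convergence.} On $\Oout$ and its nodes, respectively,
\begin{equation}
\label{eq:explicit}
V^{m,\pm}=G(-ia(\cdot))^{M-m}\,\Phi(\cdot,w),\qquad
V_h^{m,\pm}=G(-ia(\cdot))^{M-m}\,\Phi(\cdot,w_h).
\end{equation}
The integral \eqref{eq:conv} is continuous in $x\in\Rbb^2$, because $g$ is uniformly continuous.
Hence $V^{m,+}$ is blockwise continuous. At a node $x'\in\Oin$, subtracting \eqref{eq:conv} from
\eqref{eq:step} gives
\[
\big|V_h^{m,+}(x')-V^{m,+}(x')\big|\le\|\widehat g\|_\infty\,\varepsilon_h^{m+1}
+\|V^{m+1,-}\|_{L_1(\Omega)}\,\sup_{y\in\Omega}\big|\widehat g(\pi_hy-x')-g(y-x')\big|.
\]
The right-hand side tends to zero uniformly in $x'$, by Lemma~\ref{lem:kernel} and because $g$
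is bounded and uniformly continuous. Together with \eqref{eq:explicit}, this yields
\begin{equation}
\label{eq:uniform}
\max_{\Omega^h}\big|V_h^{m,+}-V^{m,+}\big|\longrightarrow0 .
\end{equation}

\emph{From uniform to $L_1$ convergence.} Let $x_h\to x$ be regular at $t_m$. Then
$V_h^{m,-}(x_h)\to V^{m,-}(x)$. In case (i) this is Lemma~\ref{lem:max} with $f=V^{m,+}$,
$f_h=V_h^{m,+}$ and $r_h=W(x_h)+q_m$. In case (ii) it follows from \eqref{eq:explicit}. This
proves the lemma at $t_m$.

Taking $x_h=\pi_hx$ shows that $V_h^{m,-}\circ\pi_h\to V^{m,-}$ almost everywhere, so $V^{m,-}$
is measurable. Moreover $\max|V_h^{m,-}|\le\max|V_h^{m,+}|$, which stays bounded by
\eqref{eq:uniform}. The bounded convergence theorem gives $V^{m,-}\in L_1(\Omega)$ and
$\varepsilon_h^m\to0$.
\end{proof}

\subsection{The full scheme}
\begin{theorem}[Convergence of optimal values and thresholds]
\label{thm:main}
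Let Assumptions~\ref{ass:model} and~\ref{ass:train} hold, let $x_0\in\Omega$, and let the nodes
$x_0^h\to x_0$ be regular at $t_0$. Then
\[
\max_{w\in\Gamma_h}V_h^{0,-}(x_0^h,w)\longrightarrow\max_{w\in\Gamma}V^{0,-}(x_0,w)=V(x_0).
\]
If $w_h^\star$ attains the maximum on the left, every accumulation point of $w_h^\star$ attains
the maximum on the right. If the latter has a unique maximizer $w^\star$, then
$w_h^\star\to w^\star$.
\end{theorem}

\begin{proof}
Consider a subsequence along which $w_h^\star\to\bar w$. Given $w\in\Gamma$, choose
$w_h\in\Gamma_h$ tending to $w$. Along the subsequence, Lemma~\ref{lem:inner} gives
\[
V^{0,-}(x_0,\bar w)=\lim V_h^{0,-}(x_0^h,w_h^\star)\ge\lim V_h^{0,-}(x_0^h,w_h)=V^{0,-}(x_0,w).
\]
Thus $\bar w$ is a maximizer, and the discrete maxima tend to $V(x_0)$ along this subsequence.
Since $\Gamma$ is compact, every subsequence has a further subsequence of this kind. All three
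assertions follow.
\end{proof}

\section{Generality and sharpness}
Section~\ref{sec:conv} uses nothing about the reward except its continuity on
$\Omega\times\Gamma$, and nothing about the trained kernel except
$\|\widehat g-g\|_\infty\to0$. In particular, $\widehat g$ need not be nonnegative or have unit
mass, so for a fixed number of dates convergence does not require a monotone scheme; compare the
$\epsilon$-monotone methods of \cite{FL}. Like \cite[Thm.~6.6]{DZ}, Theorem~\ref{thm:main}
asserts no rate. We neither use nor reprove the intermediate error rates stated in \cite{DZ}.

\paragraph{The exceptional states.}
On $\Oin$ we have $W>e^{s_{\min}}+e^{b_{\min}}$, so the only critical levels that can occur are
\begin{equation}
\label{eq:five}
e^{s_{\max}},\qquad e^{b_{\max}},\qquad e^{s_{\max}}+e^{b_{\min}},\qquad
e^{s_{\min}}+e^{b_{\max}},\qquad e^{s_{\max}}+e^{b_{\max}}.
\end{equation}
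In particular, the theorem applies to all $x_0\in\Oin$ with
$W(x_0)+q_0<\min\{e^{s_{\max}},e^{b_{\max}}\}$, and to all nodes tending to $x_0$. This bound is
about $3\times10^8$ on the baseline domain of \cite{DZ}, where the annual input is
$2\times10^4$. No condition is placed on the states visited after $t_0$.

The argument in \cite{DZ} does not see these exceptions, because its Appendix~F takes the
propagated function to be Lipschitz on all of $\Omega$, and its Remark~3.5 takes $V^{m,-}$ to be
continuous on $\Oin$. Neither holds in general.

\begin{proposition}[The qualifications are necessary]
\label{prop:sharp}
For $M=1$ and Gaussian $g$, convergence of the optimal values can fail in each of the following
situations:
\begin{enumerate}[label=\textup{(\roman*)},noitemsep,topsep=2pt]
\item $\widehat g=g$, and $x_0$ is approached from another sub-domain;
\item $\widehat g=g$, $x_0\in\Oin$, and $W(x_0)+q_0$ is any prescribed one of the five levels
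\eqref{eq:five};
\item the nodes $x_0^h$ are regular at $t_0$, but \textup{(T4)} is replaced by the condition that
all nearest-neighbour distances of the $\eta_p$ lie between $P^{-1/2}$ and $2P^{-1/2}$.
\end{enumerate}
\end{proposition}
The examples are constructed in Appendix~\ref{app:sharp}. They play no part in the proof of
Theorem~\ref{thm:main}.

\section{Conclusion}
The convergence of the scheme of Dang and Zhou follows from a uniform estimate on the kernel, a
lemma on maximization across jumps, and the bounded convergence theorem. Letting the threshold
vary with the mesh inside the induction reduces the outer optimization to a compactness
argument. The excluded initial states are produced by the artificial boundary conditions, and
convergence at them can fail even with the exact kernel.

\appendix
\section{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}
Take $M=1$, $q_0=1$, $\Oin=(-L,L)^2$, $\Omega=[-2L,2L]^2$ and $w_{-\infty}=-2L$, where $L\ge2$
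and $e^L>w_{\max}$. The projection in $\xi$ is then inactive. Let $g=g_\lambda$ be the density
of two independent normal variables with variance $1$ and mean $\ln\lambda-\frac12$, so that
$G(-ia)=\lambda^{a_1+a_2}$. With $\widehat g=g$ the training error vanishes at every frequency.

Put $c=\gamma w_{\max}$ and $\epsilon=e^{-2L}$. We have $\Phi\le W+c$, with equality when
$w=w_{\max}\le W$. Hence $H(y):=\sup_{w\in\Gamma}V^{0,+}(y,w)$ satisfies
\[
H\le\lambda W+c\quad\text{on }\Oin,\qquad
H\le\lambda^{a_1+a_2}(W+c)\quad\text{on }\Oout,
\]
with equality in the second bound where $W\ge w_{\max}$. For $x\in\Oin$ and $r=W(x)+1$,
\[
V(x)=v(r):=\sup_{u\in[0,1]}H(\xi(r,u)),\qquad r\le W(\xi(r,u))\le r+\epsilon .
\]

\noindent\emph{(i)} Let $\lambda=2$, $x_0=(L,L)$ and $x_0^h=(L,L-\Delta b)$. The numerical
optimal values tend to $2(2e^L+c)$, whereas $V(x_0)=4(2e^L+c)$.

\smallskip
\noindent\emph{(ii)} On this square domain the levels \eqref{eq:five} are $e^L$, $2e^L$ and
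$e^L+e^{-L}$. In each case let $r'<r$ be close to $r$.
\begin{itemize}[topsep=3pt]
\item Let $\lambda=2$ and $r=e^L$. The control $u=1$ reaches $(L,-2L)$, while at level $r'$ only
points with $a=(0,0)$ are reached. So $v(r)\ge2(r+\epsilon)+2c$ and
$v(r')\le2(r+\epsilon)+c$.
\item Let $\lambda=2$ and $r=2e^L$. The control $u=\frac12$ reaches $(L,L)$, while at level $r'$
no point with $a=(1,1)$ is reached. So $v(r)\ge4(r+c)$ and $v(r')\le2(r+\epsilon+c)$.
\item Let $\lambda=\frac12$ and $r=e^L+e^{-L}$. The boundary sub-domain with $a=(0,0)$ cannot be
reached at level $r$, but is reached at level $r'$ by $u=e^{-L}/r'$. So
$v(r)\le\frac12(r+\epsilon)+c$ and $v(r')\ge r'+c$.
\end{itemize}
In all three cases $v(r')$ stays a positive distance from $v(r)$ as $r'\uparrow r$. Choose
$x_0\in\Oin$ with $W(x_0)+1=r$, and put $x^n=x_0-(\frac1n,\frac1n)$. Theorem~\ref{thm:main}
applies at $x^n$ for large $n$. If $n(h)\to\infty$ slowly enough, the nodes
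$x_0^h=\pi_hx^{n(h)}$ tend to $x_0$ and their numerical optimal values equal
$V(x^{n(h)})+o(1)$. These values do not tend to $V(x_0)$.

\smallskip
\noindent\emph{(iii)} Let $g=g_1$, and let $\widehat g=g_2$ be the only candidate in the
training class. Choose $\eta'$ to satisfy (T1), so that $\eta'\to\infty$. Place the $\eta_p$ on
a uniform square grid on $[\eta'-1,\eta']^2$, with $P$ as large as (T2) requires. The
nearest-neighbour condition and (T3) hold. At the nodes,
$|G|=|\widehat G|\le e^{-(\eta'-1)^2}$, and for large $\eta'$,
\[
e^{-(\eta'-1)^2}\le e^{-((\eta'+1)^2+1)/2}\le\int_{[\eta',\eta'+1]\times[0,1]}|G|
\le c_1h^{1+\kappa}.
\]
Hence the mean squared and mean absolute training errors are both $O(h^{1+\kappa})$, as
\cite[Assumption~4.1]{DZ} demands.

Fix $x_0$ with $r=W(x_0)+1>c+1$, and take $L$ large. Since $\lambda=1$, we have
$V(x_0)\le r+1+c<2r$. On the other hand, the choices $w=0$ and $u_h\to\frac12$ show that the
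lower limit of the numerical optimal values is at least
$\int_\Omega W(y)\,g_2\big(y-\xi(r,\tfrac12)\big)\,dy$. This integral tends to $2r$ as
$L\to\infty$, so convergence fails for large $L$. \qed

\end{document}
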